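\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,stmaryrd,url}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\LN}[1]{\ensuremath{\mathcal{ALCN}(#1)}}
\newcommand{\LB}[1]{\ensuremath{\mathcal{ALC}\bar{\mathcal N}(#1)}}
\newcommand{\LQ}[1]{\ensuremath{\mathcal{ALCQ}(#1)}}
\newcommand{\inv}{{}^{-}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\atl}[1]{\exists^{\geq #1}}
\newcommand{\atm}[1]{\exists^{\leq #1}}
\newcommand{\RR}{(R\circ R)}
\newcommand{\II}{(R^-\!\circ R^-)}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Gp}{\mathrm{Gp}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\PSP}{\textsc{PSpace}}

\newtheorem{theorem}{Theorem}
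\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1}\ }{\hfill$\Box$\par\medskip}

\title{On the Remaining Cases of Concept Satisfiability\\
with Composition of Roles in Number Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Description Logics \LN{M} of Baader and Sattler admit number restrictions on roles built with constructors from $M\subseteq\{\circ,\inv,\sqcup,\sqcap\}$. Grandi proved that concept satisfiability is undecidable for composition and inverse when inverses may also occur in value restrictions. The ``pure'' logic \LN{\circ,\inv}, the combination of composition with union, and the exact complexity of \LN{\circ} remained open.

We settle these three questions, all of which concern satisfiability of a concept without terminological axioms. Pure \LN{\circ,\inv} is undecidable, already with one role name, role chains of length at most two and numbers up to five. It becomes decidable if each chain contains at most one inverse. The logic \LQ{\circ,\sqcup}, with qualified number restrictions on arbitrary compositions and unions of role names, has the exponential model property, and every logic between \LN{\circ} and \LQ{\circ,\sqcup} is \NEXP-complete. Together with known results, this classifies concept satisfiability for every $M$, with or without qualification.
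\end{abstract}

\noindent\textbf{Keywords:} Description Logic, Number Restriction, Domino Problem, Small Model Property

\section{Introduction}

Number restrictions allow a Description Logic to count the successors of an individual. In the standard extensions of \ALC\ \cite{ALC}, successors are counted along a single role. Baader and Sattler \cite{BS99} introduced the logics \LN{M}, where they may be counted along any role built with the constructors in $M$, chosen among composition ($\circ$), inverse ($\inv$), union ($\sqcup$) and intersection ($\sqcap$). In \LN{M}, value and existential restrictions still use role names only. Following Grandi \cite{Gra}, we write \LB{M} when complex roles are admitted there too, and \LQ{M} when, in addition, number restrictions may be qualified. Thus $\LN{M}\subseteq\LB{M}\subseteq\LQ{M}$.

Baader and Sattler showed that concept satisfiability is decidable for \LN{\circ} and undecidable for \LN{\circ,\sqcap} and \LN{\circ,\inv,\sqcup}. Grandi \cite{Gra}, whose work is our starting point, proved that \LB{\circ,\inv} is undecidable and that \LQ{\circ} is in \NEXP. Both papers also treat unions and intersections of chains \emph{of equal length}. Grandi asked whether pure \LN{\circ,\inv} and \LQ{\circ,\sqcup} are decidable, and whether the \NEXP\ bound is tight. A decision procedure for \LN{\circ,\sqcup} was proposed in \cite{GraDL}, but its author withdrew the claim and declared the problem open again \cite{GraNote}. We know of no later solution to any of these questions. Counting along compositions and unions is undecidable in the constraint language SHACL \cite{SHACL}, but that result concerns documents, which can impose conditions globally. Kazakov and Pratt-Hartmann \cite{KP} proved \NEXP-completeness for the related problem of counting along a transitive relation.

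In Sec.~\ref{sec:undec} we strengthen Grandi's undecidability theorem to pure \LN{\circ,\inv}. The reduction uses one role name $R$, counts only along $R$, $R^-$, $R\circ R$ and $R^-\circ R^-$, needs no number above five, and also applies to finite models. A variant, with several role names and chains of length four, uses only the number one. In Sec.~\ref{sec:dec} we prove that \LQ{\circ,\sqcup} is in \NEXP, with no condition on the lengths of chains, and that \LN{\circ} is \NEXP-hard. We then extend the upper bound for \LQ{\circ} to unqualified restrictions on chains containing one inverse. Hence the single-role undecidability result is optimal both in the length of chains and in the number of inverses per chain. Sec.~\ref{sec:concl} gives the resulting classification.

\subsection*{Preliminaries on Description Logics}

An interpretation $\I$ has a non-empty domain $\Delta^\I$ and assigns a subset of it to each concept name and a binary relation on it to each role name. We call the pairs in these relations \emph{arcs}. The role constructors denote relational composition, converse, union and intersection. Concepts are built from concept names, $\top$ and $\bot$ by the Boolean operators $\neg,\sqcap,\sqcup$ and by restrictions. An individual $x$ is an instance of $\atl{n}S.C$ (of $\atm{n}S.C$) iff there are at least (at most) $n$ individuals $y\in C^\I$ with $(x,y)\in S^\I$. The restriction is \emph{unqualified} if $C=\top$, and then $C$ is omitted. The concepts $\exists S.C$ and $\forall S.C$ mean $\atl{1}S.C$ and $\atm{0}S.\neg C$, and $C\Rightarrow C'$ abbreviates $\neg C\sqcup C'$.

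A concept is \emph{(finitely) satisfiable} if it has an instance in some (finite) interpretation. Subsumption and unsatisfiability are interreducible, so we state our results for satisfiability only. Upper bounds allow binary coding of numbers, and lower bounds hold for unary coding.

A \emph{letter} is a role name or the inverse of a role name, and a \emph{chain} is a composition of one or more letters. We always assume that inverses have been pushed down to the role names. Each reduction below uses a finite list of \emph{marks}. A mark is a fresh concept name conjoined with the negations of the names of all other marks in the list, so no individual carries two marks. We use the following fact repeatedly: if a set has at most $k$ members and $k$ different marks occur in it, then it consists of exactly one individual for each of these marks.

\section{Undecidability of \LN{\circ,\inv}}\label{sec:undec}

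Let $\eps_1=(1,0)$ and $\eps_2=(0,1)$. For a direction $d\in\{1,2\}$, let $\bar d=3-d$.

\begin{definition}
A tiling system $\D=(\Theta,H_1,H_2)$ consists of a finite non-empty set $\Theta$ of domino types and relations $H_1,H_2\subseteq\Theta^2$. Let $X$ be a subset of $\Z^2$ or a torus $\Z_k^2$. A tiling of $X$ is a map $\tau:X\to\Theta$ such that $(\tau(z),\tau(z+\eps_d))\in H_d$ whenever $z,z+\eps_d\in X$.
\end{definition}

Whether $\D$ tiles $\Z^2$ is a $\Pi^0_1$-complete problem \cite{Berger}. Moreover, no recursive set contains all systems that tile some torus and excludes all systems that do not tile $\Z^2$ \cite{GK}. By K\"onig's Lemma, a system that tiles $\mathbb N^2$ also tiles $\Z^2$.

As in \cite{BS99,Gra}, we divide the reduction into grid specification, local compatibility and total reachability. The use of periodic colours and tight number restrictions to close the grid also follows these papers. The difficulty lies in reachability. In the pure logic, a concept can be imposed on an individual only through a forward path. A restriction on $R^-$ can demand new predecessors, but cannot directly impose a concept on them. The earlier proofs connect one start individual to the whole grid, in the manner of a spy point \cite{BSel}. We use \emph{two} such individuals, one for each colour of a chessboard. Each side of a grid square must have two grandparents, and we arrange that the two spies are the only candidates. Both ends of the side are then successors of spies.

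We call the $R$-, $\RR$-, $R^-$- and $\II$-successors of an individual $e$ its \emph{children}, \emph{grandchildren}, \emph{parents} and \emph{grandparents}. The last two sets are denoted by $\Pa(e)$ and $\Gp(e)$. The following observation lets us compare such sets.

\begin{lemma}\label{lem:cont}
Suppose that $f$ has at most $k$ grandparents, and that some parent $q$ of $f$ has at least $k$ parents. Then $\Gp(e)\subseteq\Gp(q)$ for every parent $e$ of $f$.
\end{lemma}
\begin{proof}
The inclusion $\Pa(q)\subseteq\Gp(f)$ is an equality by cardinality. Hence $\Pa(e)\subseteq\Gp(f)=\Pa(q)$. Now take parents on both sides.
\end{proof}

\noindent\textbf{Grid specification.}
Colours $a,b$ range over $\Z_2^2$, and the \emph{parity} of $a$ is $|a|=a_1+a_2\in\Z_2$. The marks are $A_a$, $B_{a,d}$, $F_a$ and $M_\nu$, where $\nu$ ranges over the fourteen symbols
\[
o,\ r,\ r_0,\ r_1,\ g,\ h,\ s_0,\ s_1,\ t,\ x,\ y,\ m,\ p,\ w .
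\]
Domino types are used as further concept names, and $\cn{Dom}$ is the Boolean concept stating that exactly one of them holds. With $\cn{Match}_a$ as given below, we define
\begin{align*}
\cn{Seal}_a :={}& F_a\sqcap\atm{4}\II\\
\cn{Cell}_a :={}& \atl{4}R^-\sqcap\atm{2}\II\sqcap\exists R.\cn{Seal}_a\\
\cn{Side}_{a,d} :={}& B_{a,d}\sqcap\cn{Dom}\sqcap\atl{2}\II\sqcap\exists R.\cn{Seal}_a\sqcap\exists R.\cn{Seal}_{a+\eps_{\bar d}}\\
\cn{Point}_a :={}& A_a\sqcap\cn{Dom}\sqcap\cn{Match}_a\sqcap\bigsqcap_b\exists R.\cn{Cell}_b\\
&\sqcap\bigsqcap_d\Big(\exists R.\cn{Side}_{a,d}\sqcap\bigsqcap_{b\notin\{a,a+\eps_d\}}\forall R.\neg B_{b,d}\Big)\\
&\sqcap\Big(\atm{4}\RR\sqcup\big(\atm{5}\RR\sqcap\bigsqcup_{b,d}\exists R.(\cn{Side}_{b,d}\sqcap\exists R.M_w)\big)\Big).
\end{align*}
An instance of $\cn{Point}_a$ is a \emph{point of colour $a$}, and an instance of $\cn{Side}_{a,d}$ is an \emph{$(a,d)$-side}. In the intended model, a side is a child of its two ends, a cell is a child of its four corners, and a seal is a common child of a cell and its four sides. The optional fifth grandchild serves to start the grid.

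\begin{lemma}\label{lem:point}
A point has exactly one grandchild marked $F_b$, for each $b$. If it has a grandchild marked $M_w$, then that grandchild is a child of a side.
\end{lemma}
\begin{proof}
The four marks $F_b$ occur among the grandchildren, because of the cells. Under the first disjunct in the last line of $\cn{Point}_a$, there is one grandchild for each of them and no other. Under the second, there is exactly one more, which is marked $M_w$ and is a child of a side.
\end{proof}

\noindent\textbf{Local compatibility.}
A side receives the domino type of its first end, and its second end checks this type:
\[
\cn{Match}_a:=\bigsqcap_{D\in\Theta}\bigsqcap_d\Big(D\Rightarrow\forall R.\big((B_{a,d}\Rightarrow D)\sqcap(B_{a+\eps_d,d}\Rightarrow\!\!\bigsqcup_{(D',D)\in H_d}\!\!D')\big)\Big).
\]

\begin{lemma}\label{lem:match}
Let $u$ and $v$ be points of colours $a$ and $a+\eps_d$ which are parents of the same $(a,d)$-side. Then the pair of their domino types belongs to $H_d$.
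\end{lemma}
\begin{proof}
By $\cn{Match}_a$, the unique type of the side is that of $u$. Since $a+2\eps_d=a$, the claim follows from $\cn{Match}_{a+\eps_d}$ at $v$.
\end{proof}

\noindent\textbf{Total reachability.}
The spies are described by
\[
G_{s_i}:=M_{s_i}\sqcap\forall R.\Big(\forall R.M_m\sqcup\bigsqcup_{|a|=i}\cn{Point}_a\Big)\qquad(i=0,1).
\]
We must produce a first side whose grandparents are the spies. We cannot do this by bounding the grandchildren of a spy or of one of its parents, since these sets are infinite in the intended model. We use instead the finite configuration of Tab.~\ref{tab:start}. For a row $\nu$ with listed children $\mu_1,\dots,\mu_k$ and additional constraint $C$, let
\[
G_\nu:=M_\nu\sqcap C\sqcap\atm{k}R\sqcap\exists R.G_{\mu_1}\sqcap\dots\sqcap\exists R.G_{\mu_k}.
\]
The table is acyclic, so these are ordinary concepts. We put $E_\D:=G_o$.

\begin{table}[ht]
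\[
\begin{array}{|l|l|l|}\hline
\nu&\text{children}&\text{additional constraint}\\ \hline\hline
o&r,\ r_0,\ r_1&\atm{4}\RR\\ \hline
r&g,\ h&\atm{3}\RR\\
r_i\ (i=0,1)&g,\ s_i&\top\\ \hline
g&t&\top\\
h&t,\ x,\ y&\atm{2}\RR\\ \hline
t&m&\atl{4}R^-\sqcap\atm{3}\II\\
x&m&\atl{3}\II\\
y&m,\ p&\atm{1}\RR\\ \hline
m&w&\atl{5}R^-\sqcap\atm{4}\II\\
p&w&\atl{2}\II\\ \hline
w&\text{none}&\atm{5}\II\\ \hline
\end{array}
\]
\caption{The start configuration.}\label{tab:start}
\end{table}

For the next four Lemmata, fix an interpretation in which $E_\D$ has an instance.

\begin{lemma}\label{lem:names}
There are fourteen distinct individuals, which we denote by the fourteen symbols, such that each $\nu$ is an instance of $G_\nu$, and each $\nu\notin\{s_0,s_1\}$ has exactly the children listed in Tab.~\ref{tab:start}.
\end{lemma}
\begin{proof}
For every row $\nu$, an instance of $G_\nu$ has one child in $G_\mu$ for each listed $\mu$, and no other child. Start from an instance $o$ of $G_o$ and name the children from the top down. Only $g,t,m,w$ are listed more than once, and we must check that their copies coincide. The at most four grandchildren of $o$ carry the marks of $g,h,s_0,s_1$, which identifies the copies of $g$. The at most three grandchildren of $r$ carry those of $t,x,y$, which identifies the copies of $t$. The at most two grandchildren of $h$ carry those of $m,p$, which identifies the copies of $m$. Finally, $y$ has only one grandchild, which identifies the copies of $w$.
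\end{proof}

Call a side $e$ \emph{good} if $\Gp(e)\subseteq\{s_0,s_1\}$. Since every side has at least two grandparents, a good side satisfies $\Gp(e)=\{s_0,s_1\}$.

\begin{lemma}\label{lem:start}
There is a good side.
\end{lemma}
\begin{proof}
Through $g$, the individuals $r,r_0,r_1$ are grandparents of $t$, so $\Gp(t)=\{r,r_0,r_1\}$. Lemma~\ref{lem:cont}, with $f=m$, $q=t$ and $k=4$, gives $\Gp(x)\subseteq\Gp(t)$. As $x$ has at least three grandparents, each $r_i$ is one of them. The children of $r_i$ are $g$ and $s_i$, and $x$ is not a child of $g$. Hence $x$ is a child of both $s_0$ and $s_1$. It follows that $g,h,s_0,s_1$ are grandparents of $m$, and therefore
\[
\Gp(m)=\{g,h,s_0,s_1\}.
\]
By Lemma~\ref{lem:cont}, with $f=w$, $q=m$ and $k=5$, every parent of $w$ has all its grandparents in this set.

This applies to $p$, which has at least two grandparents. The only grandchild of $g$ is $m$, so some $s_i$ is a grandparent of $p$. Let $u$ be a child of $s_i$ and a parent of $p$. Since $p$ is not marked $M_m$, the concept $G_{s_i}$ forces $u$ to be a point. Now $w$ is a grandchild of $u$, so by Lemma~\ref{lem:point} some side $e$ is a parent of $w$. Thus $\Gp(e)\subseteq\{g,h,s_0,s_1\}$. Every grandchild of $g$ or $h$ is marked $M_m$ or $M_p$, and $e$ is not. Hence $e$ is good.
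\end{proof}

\begin{lemma}\label{lem:ends}
Among the parents of a good $(a,d)$-side there are a point of colour $a$ and a point of colour $a+\eps_d$.
\end{lemma}
\begin{proof}
For $i=0,1$, the side has a parent which is a child of $s_i$. The side is not marked $M_m$, so this parent is a point, of a colour $b$ with $|b|=i$. It has a child marked $B_{a,d}$, so $a\in\{b,b+\eps_d\}$, that is, $b\in\{a,a+\eps_d\}$. The two values of $i$ give the two colours.
\end{proof}

Write $u\to_d v$ if, for some $a$, the individuals $u$ and $v$ are points of colours $a$ and $a+\eps_d$ and are parents of the same good $(a,d)$-side. Call $u$ \emph{active} if $u\to_d v$ for some $d$ and $v$.

\begin{lemma}[Grid Closure]\label{lem:closure}
For $d=1,2$, an active point $u$ has exactly one $\to_d$-successor $\sigma_d(u)$. Both successors are active, and $\sigma_2(\sigma_1(u))=\sigma_1(\sigma_2(u))$.
\end{lemma}
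\begin{proof}
Let $u$ have colour $a$, and let $f$ be its unique grandchild marked $F_a$. Choose a child $q$ of $u$ in $\cn{Cell}_a$. By uniqueness, $f$ is a child of $q$ and an instance of $\cn{Seal}_a$. For the same reason, $f$ is a child of every $(a,d)$-side which is a child of $u$. By Lemma~\ref{lem:cont}, $\Gp(e)\subseteq\Gp(q)$ for each parent $e$ of $f$. Since $u$ is active, one such parent is a good side. Since $q$ has at most two grandparents, we obtain $\Gp(q)=\{s_0,s_1\}$. Consequently,
\begin{equation}\label{eq:good}
\text{every side which is a parent of $f$ is good.}
\end{equation}

For each $d$, the point $u$ has a child which is an $(a,d)$-side. By (\ref{eq:good}) and Lemma~\ref{lem:ends}, there is a point $u_d$ with $u\to_d u_d$. Every $\to_d$-successor of $u$ is a grandparent of $f$. In particular, $f$ is the unique grandchild of $u_d$ marked $F_a$.

Next, $u_d$ has a child which is an $(a+\eps_d,\bar d)$-side. This side has a child marked $F_{a+2\eps_d}=F_a$, which must be $f$. By (\ref{eq:good}) and Lemma~\ref{lem:ends} again, there is a grandparent $u'_d$ of $f$ with $u_d\to_{\bar d}u'_d$. So $u_d$ is active.

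The points $u,u_1,u_2,u'_1$ have four different colours, and $f$ has at most four grandparents. Hence $f$ has exactly one grandparent of each colour. This proves that $u_1$ and $u_2$ are unique, and that $u'_1=u'_2$.
\end{proof}

\begin{lemma}[Correctness]\label{lem:correct}
If $E_\D$ is satisfiable, then $\D$ tiles $\Z^2$. If $\D$ tiles $\Z^2$ (a torus), then $E_\D$ is satisfiable (finitely satisfiable).
\end{lemma}
\begin{proof}
A model of $E_\D$ contains an active point $u$, by Lemmata~\ref{lem:start} and~\ref{lem:ends}. Let $\tau(i,j)$ be the domino type of $\sigma_1^i(\sigma_2^j(u))$. By Lemmata~\ref{lem:closure} and~\ref{lem:match}, $\tau$ is a tiling of $\mathbb N^2$.

Conversely, let $\tau$ tile $X$, where $X=\Z^2$ or $X=\Z_k^2$. In the second case we may repeat the tiling and assume that $4$ divides $k$. The domain consists of the fourteen symbols and of individuals $v_z,e_{z,1},e_{z,2},q_z,f_z$ for $z\in X$. The arcs of $R$ are those listed in Tab.~\ref{tab:start}, together with
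\begin{gather*}
v_z\to e_{z,d},\qquad v_{z+\eps_d}\to e_{z,d},\qquad v_{z+\delta}\to q_z\quad(\delta\in\{0,1\}^2),\\
q_z\to f_z,\qquad e_{z,d}\to f_z,\qquad e_{z,d}\to f_{z-\eps_{\bar d}},\qquad s_{|z|}\to v_z,\\
s_i\to t,\quad s_i\to x\quad(i=0,1),\qquad v_0\to p,\qquad v_0\to m,\qquad v_{\eps_1}\to m,\qquad e_{0,1}\to w.
\end{gather*}
With $a=z\bmod 2$, mark $v_z$, $e_{z,d}$ and $f_z$ by $A_a$, $B_{a,d}$ and $F_a$. Mark each symbol $\nu$ by $M_\nu$. Give $v_z$ and $e_{z,d}$ the domino type $\tau(z)$.

Both $\Pa(q_z)$ and $\Gp(f_z)$ consist of the four points $v_{z+\delta}$, and $\Gp(q_z)=\Gp(e_{z,d})=\{s_0,s_1\}$. So the seals, cells and sides satisfy their concepts. The grandchildren of $v_z$ are the four seals $f_{z-\delta}$, together with $w$ if $z\in\{0,\eps_1\}$. In the latter case $w$ is reached through the side $e_{0,1}$. The sides among the children of $v_z$ are the $e_{z,d}$ and $e_{z-\eps_d,d}$, whose marks and types are as required. So $v_z$ satisfies $\cn{Point}_a$.

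Apart from points of parity $i$, the only children of $s_i$ are $t$ and $x$, which satisfy $\forall R.M_m$. So $s_i$ satisfies $G_{s_i}$. The bounds on children and grandchildren in Tab.~\ref{tab:start} can be read off that table. Its remaining constraints follow from
\[
\begin{array}{c|l|l}
\nu&\Pa(\nu)&\Gp(\nu)\\ \hline
t&g,h,s_0,s_1&r,r_0,r_1\\
x&h,s_0,s_1&r,r_0,r_1\\
m&t,x,y,v_0,v_{\eps_1}&g,h,s_0,s_1\\
p&y,v_0&h,s_0\\
w&m,p,e_{0,1}&t,x,y,v_0,v_{\eps_1}
\end{array}
\]
Hence $o$ is an instance of $E_\D$. The model is finite if $X$ is.
\end{proof}

All value and existential restrictions in $E_\D$ are on the role name $R$, all its number restrictions are unqualified, and the nesting depth of its restrictions does not depend on $\D$. Satisfiability is in $\Pi^0_1$ because concepts translate into first-order logic. Lemma~\ref{lem:correct} and the quoted results on tilings now give our main theorem.

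\begin{theorem}\label{th:undec}
Satisfiability of \LN{\circ,\inv}-concepts is $\Pi^0_1$-complete, and their finite satisfiability is undecidable. Both statements hold for concepts of bounded depth that contain a single role name $R$, count only along $R$, $R^-$, $R\circ R$ and $R^-\circ R^-$, and contain no number greater than $5$.
\end{theorem}

\subsection{Counting only up to one}

With longer chains and more role names, the numbers can be reduced to one. Here we keep Grandi's restriction $\atm{1}(U\circ R\circ R^-\circ U^-)$ on the start individual \cite{Gra}, and replace inverse value restrictions by detours inside chains.

Let $a,b$ now range over $\Z_3^2$. Take role names $U,R,T_a$ and concept names $K_{D,a}$ for $D\in\Theta$. Put $L_a:=T_a\circ T_a^-$ and
\begin{align*}
\cn{Hub}_a:={}&\bigsqcap_{\delta\in\{0,1\}^2}\atl{1}(R^-\!\circ L_{a+\delta}\circ U^-)\sqcap\bigsqcap_d\bigsqcap_{(D,D')\notin H_d}\neg(K_{D,a}\sqcap K_{D',a+\eps_d})\\
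\cn{Node}_a:={}&\cn{Dom}\sqcap\exists T_a.\top\sqcap\bigsqcap_{b\neq a}\forall T_b.\bot\sqcap\exists R.\cn{Hub}_a\\
&\sqcap\bigsqcap_b\atm{1}(R\circ R^-\!\circ L_b)\sqcap\bigsqcap_{D\in\Theta}(D\Rightarrow\forall R.K_{D,a})\\
E'_\D:={}&\exists U.\top\sqcap\atm{1}(U\circ R\circ R^-\!\circ U^-)\sqcap\forall U.\bigsqcup_a\cn{Node}_a .
\end{align*}

\begin{theorem}\label{th:one}
Satisfiability and finite satisfiability are undecidable for \LN{\circ,\inv}-concepts whose number restrictions all have the form $\atl{1}S$ or $\atm{1}S$, with $S$ a chain of length four.
\end{theorem}
\begin{proof}
We prove Lemma~\ref{lem:correct} for $E'_\D$. Let $s$ be an instance of $E'_\D$, and call its $U$-successors \emph{nodes}. There is at least one node, and each satisfies $\cn{Node}_a$ for a unique colour $a$. Let $c$ be a node of colour $a$, with an $R$-successor $p$ in $\cn{Hub}_a$. For each $\delta\in\{0,1\}^2$ there is a path
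\[
p\xrightarrow{\ R^-\ }c_\delta\xrightarrow{\ L_{a+\delta}\ }c'\xrightarrow{\ U^-\ }s'.
\]
As $c_\delta$ has a $T_{a+\delta}$-successor, it is its own $L_{a+\delta}$-successor. So $c_\delta$ and $c'$ are both $(R\circ R^-\circ L_{a+\delta})$-successors of $c$, and they coincide. Then $s'$ and $s$ are both $(U\circ R\circ R^-\circ U^-)$-successors of $s$, and they coincide too. Thus $c_\delta$ is a node, of colour $a+\delta$.

By the at-most restrictions at $c$, the node $\sigma_d(c):=c_{\eps_d}$ is the only node of colour $a+\eps_d$ that shares an $R$-successor with $c$. Since all the $c_\delta$ share $p$, we get $\sigma_2(\sigma_1(c))=c_{(1,1)}=\sigma_1(\sigma_2(c))$. If $c$ and $\sigma_d(c)$ have types $D$ and $D'$, then $p$ satisfies $K_{D,a}\sqcap K_{D',a+\eps_d}$, so $(D,D')\in H_d$. This yields a tiling of $\mathbb N^2$ as before.

Conversely, let $\tau$ tile $\Z^2$ or a torus, whose side we may take to be a multiple of $3$. Take an individual $s$, and individuals $c_z,p_z,t_z$ for each position $z$. The arcs are $(s,c_z)$ in $U$, $(c_z,t_z)$ in $T_{z\bmod3}$, and $(c_{z+\delta},p_z)$ in $R$ for $\delta\in\{0,1\}^2$. Give $c_z$ the type $\tau(z)$, and put its $R$-successors into $K_{\tau(z),\,z\bmod3}$. The nine $(R\circ R^-)$-successors of $c_z$ have distinct colours, as do the four $R$-predecessors of $p_z$. Hence $p_z$ satisfies $\cn{Hub}_{z\bmod3}$, $c_z$ satisfies $\cn{Node}_{z\bmod3}$, and $s$ satisfies $E'_\D$.
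\end{proof}

\section{Decidability of \LQ{\circ,\sqcup}}\label{sec:dec}

The termination arguments for the tableau algorithms of \cite{BS99,Gra} depend on all paths from the root to an individual having the same length. A restriction such as $\atm{1}(R\sqcup(R\circ R))$ destroys this property. We therefore start from an arbitrary model and select a small part of it, in the spirit of selective filtration in modal logic. The essential point is that witnesses are selected one arc at a time. The choice made at an individual depends on what remains to be read of the role, and not on where the path began. Thus boundedly many outgoing arcs serve all the paths that pass through the individual.

For later use, we set up the construction for a concept $C_0$ whose roles are built with $\circ$, $\sqcup$ and $\inv$, where \emph{inverses occur only in unqualified number restrictions}. After a linear rewriting, $C_0$ uses only concept names, $\top$, $\neg$, $\sqcap$ and at-least restrictions. Let $s$ be its size, and let $N$, with $1\leq N\leq 2^s$, bound its numbers.

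A role $S$ denotes a finite set of words over the letters; let $\len(S)$ be their maximal length. Concept names and $\top$ have depth $0$, Boolean operators take the maximum of the depths, and $\dep(\atl{n}S.C)=\len(S)+\dep(C)$. Put $\ell=\dep(C_0)\leq s$.

For each occurrence of a restriction $\atl{n}S.C$ in $C_0$, take the usual position automaton of the regular expression $S$. It has an initial state and one further state for each occurrence of a letter. It is acyclic, has no empty transitions, and each of its states lies on an accepting run. Let $Q$ be the disjoint union of the state sets, so that $|Q|\leq s$. For a state $q$ of the automaton for $\atl{n}S.C$, put $C_q:=C$, and let $\len(q)\leq\ell$ be the maximal length of a word accepted from $q$. This value decreases along every transition.

Fix an interpretation $\I$ with $x_0\in C_0^\I$. A \emph{part} $\J$ of $\I$ is an interpretation obtained by deleting individuals and arcs, with the concept names restricted to the remaining domain. For $x\in\Delta^\J$, define
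\[
\Gamma^\J(x,q):=\{y\in C_q^\I\mid\text{some word accepted from $q$ leads from $x$ to $y$ in $\J$}\}.
\]
Note that $C_q$ is evaluated in $\I$ here. A \emph{move} of $(x,q)$ in $\J$ is a triple $(P,y,q')$ such that $(q,P,q')$ is a transition and $(x,y)\in P^\J$. We have
\begin{equation}\label{eq:rec}
\Gamma^\J(x,q)=\Gamma_0(x,q)\cup\bigcup\{\Gamma^\J(y,q')\mid(P,y,q')\text{ is a move of $(x,q)$ in }\J\},
\end{equation}
where $\Gamma_0(x,q)$ is $\{x\}\cap C_q^\I$ if $q$ is final, and is empty otherwise.

For sets $V,W$, write $V\preceq W$ if $V\subseteq W$ and either $V=W$ or $|V|\geq N$. The following properties are immediate.
\begin{enumerate}
\item[(a)] The relation $\preceq$ is transitive. If $V\preceq W$ and $V\subseteq V'\subseteq W$, then $V'\preceq W$.
\item[(b)] If $V_j\preceq W_j$ for all $j$, then $\bigcup_jV_j\preceq\bigcup_jW_j$.
\item[(c)] If $V\preceq W$ and $n\leq N$, then $|V|\geq n$ iff $|W|\geq n$.
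\end{enumerate}

For every pair $(x,q)$, pick $\min(N,|\Gamma^\I(x,q)|)$ members of $\Gamma^\I(x,q)$. For each of them outside $\Gamma_0(x,q)$, \emph{select} one move in $\I$ that contributes it in (\ref{eq:rec}). Then $(x,q)$ has at most $N$ selected moves, and
\begin{equation}\label{eq:sel}
\Gamma_0(x,q)\cup\bigcup\{\Gamma^\I(y,q')\mid(P,y,q')\text{ is selected for }(x,q)\}\ \preceq\ \Gamma^\I(x,q).
\end{equation}
A move is \emph{forward} if its letter is a role name, and \emph{backward} otherwise. We say that there is a \emph{selected step} from $x$ to $y$ if some pair $(x,q)$ has a selected forward move to $y$. Let $X_i$ be the set of individuals reachable from $x_0$ in at most $i$ selected steps. With $\beta:=N|Q|+1$, we have $|X_i|\leq\beta^i$.

\begin{definition}
By induction on $\len(q)$, a part $\J$ supports $(x,q)$ if $x\in\Delta^\J$ and, for every selected move $(P,y,q')$ of $(x,q)$, we have $(x,y)\in P^\J$ and $\J$ supports $(y,q')$.
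\end{definition}

\begin{lemma}\label{lem:part}
Let $\J$ be a part of $\I$.
\begin{enumerate}
\item If $\J$ supports $(x,q)$, then $\Gamma^\J(x,q)\preceq\Gamma^\I(x,q)$.
\item Suppose that $X_\ell\subseteq\Delta^\J$ and that
\begin{enumerate}
\item[(i)] for $i<\ell$, every arc of $\J$ that starts in $X_i$ ends in $X_{i+1}$;
\item[(ii)] $\J$ supports $(x,q)$ whenever $q\in Q$ and $x\in X_{\ell-\len(q)}$.
\end{enumerate}
Then $x_0\in C_0^\J$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Part 1]
We use induction on $\len(q)$. For each selected move $(P,y,q')$ of $(x,q)$ we have $\Gamma^\J(y,q')\preceq\Gamma^\I(y,q')$. Let $V$ be the union of $\Gamma_0(x,q)$ and these sets $\Gamma^\J(y,q')$. By (b), (\ref{eq:sel}) and transitivity, $V\preceq\Gamma^\I(x,q)$. The selected moves are moves in $\J$, so $V\subseteq\Gamma^\J(x,q)$ by (\ref{eq:rec}). Every path in $\J$ is a path in $\I$, so $\Gamma^\J(x,q)\subseteq\Gamma^\I(x,q)$. Now apply (a).
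\end{proof}

\begin{proof}[Proof of Part 2]
We show, by induction on the subconcept $C$ of $C_0$, that $C^\J$ and $C^\I$ agree on $X_{\ell-\dep(C)}$. Atoms and Boolean operators are immediate. Let $C=\atl{n}S.C'$, let $q$ be the initial state of its automaton, and let $x\in X_{\ell-\dep(C)}$.

We claim that the $S$-successors of $x$ in $\J$ that belong to $(C')^\J$ form precisely the set $\Gamma^\J(x,q)$. If $S$ contains an inverse, then $C'=\top$ and this is clear. Otherwise, by (i), every $S$-successor of $x$ in $\J$ lies in $X_{\ell-\dep(C')}$, where $(C')^\J$ and $(C')^\I$ agree by induction.

Since $\len(q)=\len(S)\leq\dep(C)$, condition (ii) and Part~1 give $\Gamma^\J(x,q)\preceq\Gamma^\I(x,q)$. By (c), $x\in C^\J$ iff $x\in C^\I$.
\end{proof}

\begin{theorem}\label{th:union}
Every satisfiable \LQ{\circ,\sqcup}-concept of size $s$ has a model with $2^{O(s^2)}$ individuals. Concept satisfiability for \LQ{\circ,\sqcup} is decidable, in \NEXP.
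\end{theorem}
\begin{proof}
Here all moves are forward. Let $\J$ have domain $X_\ell$, and keep exactly those arcs within $X_\ell$ that are used by selected moves. Condition (i) holds by the definition of the $X_i$. Condition (ii) follows by induction on $\len(q)$: if $x\in X_{\ell-\len(q)}$ and $(P,y,q')$ is selected for $(x,q)$, then $y\in X_{\ell-\len(q)+1}\subseteq X_{\ell-\len(q')}$, and the arc has been kept. So $\J$ is a model of $C_0$ with at most $\beta^\ell=2^{O(s^2)}$ individuals.

The decision procedure guesses an interpretation of at most this size and evaluates all roles and subconcepts of $C_0$ bottom-up. The evaluation takes time polynomial in $s$ and in the size of the interpretation.
\end{proof}

\subsection*{Complexity issues}

We now show that the bound is tight, even without union and qualification. We reduce the standard \NEXP-complete bounded tiling problem (see, e.g., \cite{vEB}): given $\D$, a type $D_0$ and $n\geq1$ in unary, decide whether $\{0,\dots,2^n-1\}^2$ has a tiling with $D_0$ at the origin.

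Merging the branches of a tree by counting, in order to obtain a large grid, is also the method of \cite{KP} for transitive relations. Here we shall count only two steps ahead. This suffices if neighbouring blocks of the grid overlap, much as in Gosper's recursive treatment of cellular automata \cite{Gosper}.

Put $\Lambda=\{0,1,2\}^2$ and $P_k=\{0,\dots,2^{k+1}-2\}^2$. Then $P_0=\{(0,0)\}$ and $P_{k+1}=\{2z+\delta\mid z\in P_k,\ \delta\in\Lambda\}$. We use $49$ marks $A_a$, whose indices are read in $\Z_7^2$, and write $\forall R^k$ for $k$ nested value restrictions. Let $O_0:=D_0$, $O_{k+1}:=\exists R.(A_0\sqcap O_k)$, and
\begin{align*}
\cn{Split}:={}&\atm{9}R\sqcap\bigsqcap_a\Big(A_a\Rightarrow\bigsqcap_{\delta\in\Lambda}\exists R.A_{2a+\delta}\Big)\\
\cn{Fit}:={}&\bigsqcap_{a,d}\ \bigsqcap_{\delta\in\{0,\eps_{\bar d}\}}\Big(A_a\Rightarrow\!\!\bigsqcup_{(D,D')\in H_d}\!\!\big(\exists R.(A_{2(a+\delta)}\sqcap D)\sqcap\exists R.(A_{2(a+\delta+\eps_d)}\sqcap D')\big)\Big)\\
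E_{\D,n}:={}&A_0\sqcap O_n\sqcap\bigsqcap_{0\leq k<n}\forall R^k.\cn{Split}\sqcap\bigsqcap_{0\leq k<n-1}\forall R^k.\atm{49}\RR\\
&\sqcap\forall R^{n-1}.\cn{Fit}\sqcap\forall R^n.\cn{Dom}.
\end{align*}
This concept can be constructed in polynomial time.

\begin{lemma}\label{lem:pyramid}
Let $x_0\in E_{\D,n}^\I$. There are maps $\pi_k:P_k\to\Delta^\I$, for $0\leq k\leq n$, such that $\pi_0(0)=x_0$, each $\pi_k(z)$ is marked $A_z$, and, for $k<n$ and $\delta\in\Lambda$, the individual $\pi_{k+1}(2z+\delta)$ is the unique child of $\pi_k(z)$ marked $A_{2z+\delta}$.
\end{lemma}
\begin{proof}
Suppose that $\pi_0,\dots,\pi_k$ have been defined, with $k<n$. Each $\pi_k(z)$ is reached from $x_0$ in $k$ steps, so it satisfies $\cn{Split}$ and has a unique child marked $A_{2z+\delta}$. We must show that two representations $2z+\delta=2z'+\delta'$ with $z\neq z'$ give the same individual.

In this situation $k\geq1$, and $z,z'$ differ by at most one in each coordinate. Hence $z,z'\in2z''+\Lambda$ for some $z''\in P_{k-1}$: in a coordinate where the smaller of the two values is $j$, take $\min(\lfloor j/2\rfloor,2^k-2)$. The two candidates are therefore grandchildren of $\pi_{k-1}(z'')$ with the same mark. By $\cn{Split}$, the grandchildren of this individual carry all marks with indices in $4z''+\{0,\dots,6\}^2$, that is, all $49$ marks. As $k-1<n-1$, there are at most $49$ grandchildren. So the candidates coincide.
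\end{proof}

\begin{theorem}\label{th:hard}
Concept satisfiability for \LN{\circ} is \NEXP-hard, even with a single role name $R$ and with $\atm{9}R$ and $\atm{49}\RR$ as the only number restrictions. Hence it is \NEXP-complete for every logic between \LN{\circ} and \LQ{\circ,\sqcup}.
\end{theorem}
\begin{proof}
Given a model of $E_{\D,n}$, let $\tau(z)$ be the domino type of $\pi_n(2z)$, for $z\in\{0,\dots,2^n-1\}^2$. By $O_n$ and Lemma~\ref{lem:pyramid}, $\tau(0)=D_0$. Two positions adjacent in direction $d$ can be written as $z+\delta$ and $z+\delta+\eps_d$, with $z\in P_{n-1}$ and $\delta\in\{0,\eps_{\bar d}\}$. Their types match because $\pi_{n-1}(z)$ satisfies $\cn{Fit}$.

Conversely, let $\tau$ be a tiling with $\tau(0)=D_0$. Take the individuals $(k,z)$ with $0\leq k\leq n$ and $z\in P_k$, and mark $(k,z)$ by $A_z$. For $k<n$, give it the children $(k+1,2z+\delta)$, $\delta\in\Lambda$. Give $(n,2z)$ the type $\tau(z)$, and all other individuals the type $D_0$. The grandchildren of $(k,z)$, if any, have positions in $4z+\{0,\dots,6\}^2$, so there are at most $49$ of them. The other conjuncts of $E_{\D,n}$ hold at the root by construction.
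\end{proof}

\subsection{An extension to chains with one inverse}

Theorem~\ref{th:undec} uses a chain with two inverses, and we now show that this cannot be avoided. Let $\mathcal L_1$ be the extension of \LQ{\circ} by \emph{unqualified} number restrictions on chains with exactly one occurrence of an inverse letter. Chains may have any length. Role union and inverse value restrictions are not available in $\mathcal L_1$.

\begin{theorem}\label{th:oneinv}
Every satisfiable $\mathcal L_1$-concept of size $s$ has a model with $2^{O(s^2)}$ individuals. Concept satisfiability for $\mathcal L_1$ is \NEXP-complete.
\end{theorem}
\begin{proof}
We first arrange the model in levels, like those of the tableaux in \cite{BS99}. Replace its domain $\Delta$ by $\Delta\times\Z$. Let $(x,i)$ inherit the concept names of $x$, and replace each arc $(x,y)$ by the arcs $((x,i),(y,i+1))$, $i\in\Z$. For a chain $S$, let $c$ be the number of its non-inverted letters minus the number of its inverted ones. The $S$-successors of $(x,i)$ are exactly the $(y,i+c)$ such that $y$ is an $S$-successor of $x$. By induction, $(x,i)$ and $x$ satisfy the same $\mathcal L_1$-concepts. We may thus assume that each individual of $\I$ has an integer level, that every arc raises the level by one, and that $x_0$ has level $0$.

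Select moves and define the $X_i$ as before. Observe that a member of $X_\ell$ of level $j$ belongs to $X_j$. Let $Y_0$ consist of $X_\ell$ and the targets of the selected backward moves of all pairs $(x,q)$ with $x\in X_\ell$. Let $Y_i$ be the set of individuals reachable from $Y_0$ in at most $i$ selected steps. The part $\J$ has domain $Y_\ell$, of size at most $\beta^{2\ell+1}$. It keeps exactly the following arcs:
\begin{itemize}
\item those within $Y_\ell$ that are used by selected forward moves;
\item those used by selected backward moves of pairs $(x,q)$ with $x\in X_\ell$.
\end{itemize}
We check the two conditions of Lemma~\ref{lem:part}.

For (i), let $(x,y)$ be an arc of $\J$ with $x\in X_i$ and $i<\ell$. If it is of the first kind, then $y\in X_{i+1}$ by definition. If it is of the second kind, it is used by a backward move from $y$, so $y\in X_\ell$. The level of $y$ is at most $i+1$, and again $y\in X_{i+1}$.

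For (ii), call a state \emph{plain} if no word accepted from it contains an inverse letter. Transitions from plain states read role names and lead to plain states. Hence, by induction on $\len(q)$, the part $\J$ supports $(y,q)$ whenever $q$ is plain and $y\in Y_{\ell-\len(q)}$. Now let $q$ be arbitrary and $x\in X_{\ell-\len(q)}$, and use induction on $\len(q)$ once more. Let $(P,y,q')$ be selected for $(x,q)$. If the move is forward, then $y\in X_{\ell-\len(q')}$, its arc is kept, and the induction hypothesis applies. If it is backward, then $y\in Y_0$ and its arc is kept. Moreover $q'$ is plain, since the only inverse letter of the chain has just been read. In both cases $\J$ supports $(y,q')$.

So $\J$ is a model of $C_0$. Membership in \NEXP\ follows as in Theorem~\ref{th:union}, and hardness follows from Theorem~\ref{th:hard}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Three known results supply the rest of the picture. Concept satisfiability is \PSP-hard for \ALC\ \cite{ALC} and undecidable for \LN{\circ,\sqcap} \cite{BS99}. It is in \PSP, with binary numbers, for the logic $\mathcal{ALCQI}b$ \cite[Theorem~4.29]{Tobies}, whose roles include all unions and intersections of letters, and which therefore contains \LQ{\inv,\sqcup,\sqcap}. Combining these with Theorems~\ref{th:undec}, \ref{th:union} and~\ref{th:hard}, we obtain the following classification.

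\begin{corollary}
Let $M\subseteq\{\circ,\inv,\sqcup,\sqcap\}$. For each of \LN{M}, \LB{M} and \LQ{M}, concept satisfiability without terminological axioms is
\begin{itemize}
\item \PSP-complete if $M$ does not contain composition;
\item \NEXP-complete if $M=\{\circ\}$ or $M=\{\circ,\sqcup\}$;
\item undecidable in all other cases.
\end{itemize}
\end{corollary}

Thus the status of a logic in this family depends on its role constructors alone. Within pure \LN{\circ,\inv}, satisfiability is decidable if chains have length one or contain at most one inverse, and it is undecidable as soon as $R\circ R$ and $R^-\circ R^-$ are admitted next to $R$ and $R^-$. We have not tried to minimize the constants $5$ and $49$, and we leave open how far the restrictions of Theorems~\ref{th:undec} and~\ref{th:one} can be imposed simultaneously.

\end{document}
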